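\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ov}{\overline}
\newcommand{\wh}{\widehat}

\title{\bf A Short Proof of Asymptotic Normality for Debiased Mediation Analysis in Panel Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu and Xiao proved that their double/debiased machine learning estimators of direct, indirect, and total effects are asymptotically normal in panels with two-way fixed effects. We give a shorter, self-contained proof under conditions implied by theirs. The cross-sectional means that remove the period effects are treated as part of the first stage. The feasible score can then be compared directly with the independent oracle scores, through a remainder whose conditional mean is computed exactly. No intermediate oracle, nested conditioning, or uniform law of large numbers is needed. The argument also allows the demeaning fold to be used for training, and gives consistency of the variance estimators without two of the three extra conditions imposed originally.
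\end{abstract}

\section{Introduction}
A mediation analysis divides the effect of a treatment into a part transmitted by an intermediate variable and a part that bypasses it. In a panel, this division can be made while controlling for unit and period effects. \citet{wx} estimate it with machine-learned confounding functions. Their main result, Theorem 2 of that paper together with its structural-parameter counterpart, Theorem A1, states that the estimators are asymptotically linear and normal. This paper gives a simpler proof of that result.

The basic tools are familiar from double/debiased machine learning (DML). Sample splitting allows an estimated score to be controlled by its first two conditional moments \citep{dml,kbg}. For a product of two residuals, as in \citet{robinson}, the bias is a product of two first-stage errors; \citet{rsr} study this property in general. \citet{lr} develop a theory for debiased GMM by separating the score into an identifying moment and a correction term.

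Period effects complicate matters because subtracting cross-sectional means makes units dependent. \citet{wxjasa} and \citet{wsx} reserve an auxiliary fold for those means, and \citet{wx} do the same. Their proof, the only one we know for the mediation theorem, decomposes the score in the manner of \citet{lr} and then makes two reductions. The first leads to a demeaned oracle score. It conditions on the training sample to obtain root-$N$ bounds for the centered auxiliary means of the fitted errors, and then conditions again on the auxiliary fold. The second reduction removes the demeaning from the oracle. Finally, a covering argument supplies a uniform law of large numbers for the passage to causal effects.

We make two simplifications. The main one is to regard the auxiliary means as first-stage estimates, so that there are only two samples: the evaluation fold and everything else. Each coordinate of the score is a product of two innovations, each observed with error. The error in either factor is orthogonal to the other innovation, and adding a constant to the error does not change this. One identity, \eqref{eq:mean} below, therefore handles learning and demeaning together and replaces both reductions. The only auxiliary means for which it needs a rate are those of the true innovations. Second, for the causal effects we apply dominated convergence on a shrinking ball, a device from the proof of Lemma 4.3 of \citet{nm}, in place of the uniform law. The probabilistic tools are standard; the contribution is the direct comparison with the oracle. We use no result of \citet{wx} and no general DML theorem.

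Sections \ref{sec:setup} and \ref{sec:est} recall the model and the estimators, which are due to \citet{wx}. Section \ref{sec:theory} states the results, and Section \ref{sec:conc} concludes. Appendix \ref{app:cond} records the original conditions, and Appendix \ref{app:proofs} contains all proofs.

\section{Problem setup}\label{sec:setup}
\subsection{Notation and framework}
Units $i=1,\ldots,N$ are observed in periods $t=1,\ldots,T$, with $T\geqslant3$ fixed and $N\to\infty$. The trajectory $W_i$ collects the covariates $X_{it}$, treatments $D_{it}$, mediators $M_{it}$, and outcomes $Y_{it}$. We usually suppress $i$. An overline denotes a history, $\ov X_t=(X_1,\ldots,X_t)$, and $\Delta Q_t=Q_t-Q_{t-1}$.

Let $P$ be the law of $W_i$ and $\PP_N$ the empirical measure. For a function $x$ of the trajectory, write $Px=\int x\,\mathrm{d}P$ and $\|x\|=(P|x|^2)^{1/2}$, where $|\cdot|$ is the Euclidean or Frobenius norm. Any estimates or sample means appearing in $x$ are held fixed in these integrals.

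\subsection{Causal estimands}\label{sec:estimands}
Let $Y_t(\ov d,\ov m)$ and $M_t(\ov d)$ be the potential outcome and mediator under histories running through period $t$, and set $\Psi_t(\ov d,\ov b)=\E\,Y_t\{\ov d,\ov M_t(\ov b)\}$. The controlled direct, natural direct, and natural indirect effects of $\ov d$ relative to $\ov b$ are
\[
\E\{Y_t(\ov d,\ov m)-Y_t(\ov b,\ov m)\},\qquad
\Psi_t(\ov d,\ov b)-\Psi_t(\ov b,\ov b),\qquad
\Psi_t(\ov d,\ov d)-\Psi_t(\ov d,\ov b).
\]
Their derivative versions are $\partial_{d_j}\E\,Y_t(\ov d,\ov m)$, $\partial_{d_j}\Psi_t(\ov d,\ov b)$, and $\partial_{b_j}\Psi_t(\ov d,\ov b)$, the last two evaluated at $\ov b=\ov d$. In either version, the total effect is the sum of the two natural effects. Let $\vartheta_0$ stack any fixed finite collection of these quantities.

\subsection{Mediation model}
The model is
\begin{equation}\label{eq:model}
\begin{aligned}
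Y_t(\ov d,\ov m)&=\tau_{Y,t}(\ov d,\ov m)'\theta_0+f_{0,t}+\alpha^Y+\lambda_t^Y+\varepsilon_t^Y,\\
M_t(\ov d)&=\tau_{M,t}(\ov d)'\gamma_0+g_{0,t}+\alpha^M+\lambda_t^M+\varepsilon_t^M,\\
D_t&=h_{0,t}+\alpha^D+\lambda_t^D+\varepsilon_t^D.
\end{aligned}
\end{equation}
The dictionaries $\tau_{Y,t}$ and $\tau_{M,t}$ are known functions, of fixed dimension, of their arguments and of $\ov X_t$. Written without arguments, they are evaluated at the realized histories. The terms $f_{0,t}$, $g_{0,t}$, $h_{0,t}$ are unknown functions of $\ov X_t$. The $\alpha$'s are unit effects, the $\lambda$'s are period effects, and $\beta_0=(\theta_0',\gamma_0')'$. Period effects are held fixed throughout, as they are in the limit theory of \citet{wx}, where the trajectories are independent draws from one law.

\begin{assumption}[Model and sampling]\label{as:model}
The $W_i$ are i.i.d., \eqref{eq:model} holds, $Y_t=Y_t(\ov D_t,\ov M_t)$, $M_t=M_t(\ov D_t)$, and, for every $t$,
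\begin{equation}\label{eq:exog}
\E(\varepsilon_t^Y\mid\ov X_t,\ov D_t,\ov M_t)=0,\qquad
\E(\varepsilon_t^M\mid\ov X_T,\ov D_t)=0,\qquad
\E(\varepsilon_t^D\mid\ov X_T)=0.
\end{equation}
\end{assumption}

Differencing \eqref{eq:model} removes the unit effects, so each differenced innovation is a fixed function of $W$.

\section{Estimation}\label{sec:est}
\subsection{Structural parameters}
Independently of the data, divide the units into a fixed number $K\geqslant2$ of folds $\F_k$, with sizes $n_k$ satisfying $n_k/N\to1/K$. Let $\PP_k$ be the empirical measure of $\F_k$, and let $k'$ be the cyclic successor of $k$. When working with fold $k$, write
\[
\mu_x=\PP_{k'}x,\qquad x^*=x-\mu_x.
\]
The fitted covariate functions $\wh f_k,\wh g_k,\wh h_k$ and a preliminary coefficient $\widetilde\gamma_k$ are computed from units outside $\F_k$. The algorithm of \citet{wx} is the case in which $K\geqslant3$ and these fits also exclude $\F_{k'}$. Define
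\begin{gather*}
U_t^Y(\theta)=(\Delta Y_t-\Delta\tau_{Y,t}'\theta-\Delta\wh f_{k,t})^*,\qquad
U_t^M(\gamma)=(\Delta M_t-\Delta\tau_{M,t}'\gamma-\Delta\wh g_{k,t})^*,\\
U_t^D=(\Delta D_t-\Delta\wh h_{k,t})^*.
\end{gather*}
For $\beta=(\theta',\gamma')'$, the score $\wh\psi_k(\cdot\,;\beta)$ stacks the products
\begin{equation}\label{eq:products}
U_p^DU_t^Y(\theta),\qquad U_p^M(\widetilde\gamma_k)U_t^Y(\theta),\qquad U_p^DU_t^M(\gamma),\qquad 2\leqslant p<t\leqslant T.
\end{equation}
Put $S_N(\beta)=\sum_k(n_k/N)\PP_k\wh\psi_k(\cdot\,;\beta)$. The estimator $\wh\beta$ minimizes $S_N(\beta)'\wh\Omega S_N(\beta)$ over all $\beta$, for a positive definite matrix $\wh\Omega$.

Since starring removes constants, \eqref{eq:model} shows that every product in \eqref{eq:products} equals
\begin{equation}\label{eq:coordinate}
(a+u)^*\{(e+v)^*-z^{*\prime}(\beta-\beta_0)\}.
\end{equation}
Here $a$ and $e$ are innovations, $u$ and $v$ are first-stage errors, and $z$ is a regressor. In the order of \eqref{eq:products}, they are as follows.
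\begin{center}\small
\begin{tabular}{ccccc}
\toprule
$a$&$u$&$e$&$v$&$z'$\\
\midrule
$\Delta\varepsilon_p^D$&$\Delta(h_0-\wh h_k)_p$&$\Delta\varepsilon_t^Y$&$\Delta(f_0-\wh f_k)_t$&$(\Delta\tau_{Y,t}',0)$\\[2pt]
$\Delta\varepsilon_p^M$&$\Delta(g_0-\wh g_k)_p+\Delta\tau_{M,p}'(\gamma_0-\widetilde\gamma_k)$&$\Delta\varepsilon_t^Y$&$\Delta(f_0-\wh f_k)_t$&$(\Delta\tau_{Y,t}',0)$\\[2pt]
$\Delta\varepsilon_p^D$&$\Delta(h_0-\wh h_k)_p$&$\Delta\varepsilon_t^M$&$\Delta(g_0-\wh g_k)_t$&$(0,\Delta\tau_{M,t}')$\\
\bottomrule
\end{tabular}
\end{center}
The oracle score $\psi$ stacks the products $ae$, and the matrix $G$ stacks the rows $-P(az')$. The map $S_N$ is affine, and we denote its Jacobian by $\wh G$.

\subsection{Estimators of causal estimands}
Define the imputed counterfactuals
\begin{equation}\label{eq:impute}
M_t^\beta(\ov d)=M_t+\{\tau_{M,t}(\ov d)-\tau_{M,t}\}'\gamma,\qquad
Y_t^\beta(\ov d,\ov m)=Y_t+\{\tau_{Y,t}(\ov d,\ov m)-\tau_{Y,t}\}'\theta.
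\end{equation}
Let $\ell_\beta(W)$ be the vector obtained from the formulas of Section \ref{sec:estimands} by deleting the expectations and replacing the potential variables by \eqref{eq:impute}. The estimator of $\vartheta_0$ is $\wh\vartheta=\PP_N\ell_{\wh\beta}$. Write $\dot\ell_\beta=\partial\ell_\beta/\partial\beta'$.

\section{Asymptotic theory}\label{sec:theory}
\begin{assumption}[Moments, first stages, and rank]\label{as:first}
The matrix $\wh\Omega$ converges in probability to a positive definite $\Omega$, and $G'\Omega G$ is nonsingular. For every fold and every coordinate \eqref{eq:coordinate}:
\begin{enumerate}
\item[(i)] $a$, $e$, and $ae$ are square integrable, and $z$ and $az$ are integrable;
\item[(ii)] $\|u^*\|+\|v^*\|+\|a^*v^*\|+\|u^*e^*\|+P|u^*z^*|=o_p(1)$;
\item[(iii)] $\PP_k(u^*v^*)=o_p(N^{-1/2})$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Smoothness of the contrasts]\label{as:smooth}
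For $\beta$ in a closed ball $B$ centered at $\beta_0$, the functions $\ell_\beta$ and $\dot\ell_\beta$ are measurable, and $\beta\mapsto\ell_\beta(w)$ is continuously differentiable on $B$ for almost every $w$. Moreover, $\|\ell_{\beta_0}\|<\infty$ and $F=\sup_{\beta\in B}|\dot\ell_\beta|$ is integrable. For each derivative effect in $\vartheta_0$, the derivative may be taken under the expectation.
\end{assumption}

These assumptions cover the original theorem in full.

\begin{proposition}\label{prop:imply}
The hypotheses of Theorem 2 of \citet{wx}, recorded in Appendix \ref{app:cond}, imply Assumptions \ref{as:model}--\ref{as:smooth}.
\end{proposition}

Set $\A=(G'\Omega G)^{-1}G'\Omega$ and $J=P\dot\ell_{\beta_0}$, and define
\[
\varphi_\beta=-\A\psi,\qquad \varphi_\vartheta=\ell_{\beta_0}-\vartheta_0+J\varphi_\beta,\qquad
V_\beta=P(\varphi_\beta\varphi_\beta'),\qquad \Sigma_\vartheta=P(\varphi_\vartheta\varphi_\vartheta').
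\]

\begin{theorem}[Asymptotic normality]\label{th:main}
Under Assumptions \ref{as:model} and \ref{as:first},
\begin{equation}\label{eq:beta}
\sqrt N(\wh\beta-\beta_0)=\sqrt N\,\PP_N\varphi_\beta+o_p(1)\xrightarrow{d}N(0,V_\beta).
\end{equation}
If Assumption \ref{as:smooth} also holds, then
\begin{equation}\label{eq:theta}
\sqrt N(\wh\vartheta-\vartheta_0)=\sqrt N\,\PP_N\varphi_\vartheta+o_p(1)\xrightarrow{d}N(0,\Sigma_\vartheta).
\end{equation}
Either covariance matrix may be singular.
\end{theorem}

Statements \eqref{eq:beta} and \eqref{eq:theta} are the conclusions of Theorems A1 and 2 of \citet{wx}. As there, \eqref{eq:beta} uses \eqref{eq:model} only at the realized histories.

For standard errors, let $\wh\A=(\wh G'\wh\Omega\wh G)^{-1}\wh G'\wh\Omega$, $\wh J=\PP_N\dot\ell_{\wh\beta}$, and $\wh\psi_i=\wh\psi_k(W_i;\wh\beta)$ for $i\in\F_k$. Put
\[
\wh\varphi_{\beta,i}=-\wh\A\wh\psi_i,\qquad
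\wh\varphi_{\vartheta,i}=\ell_{\wh\beta}(W_i)-\wh\vartheta-\wh J\wh\A\{\wh\psi_i-S_N(\wh\beta)\}.
\]

\begin{theorem}[Variance estimation]\label{th:var}
Suppose that Assumptions \ref{as:model} and \ref{as:first} hold and that $\|u^*v^*\|=o_p(1)$ for every fold and coordinate. Then $N^{-1}\sum_i\wh\varphi_{\beta,i}\wh\varphi_{\beta,i}'\xrightarrow{p}V_\beta$. If Assumption \ref{as:smooth} also holds, then $\wh J\xrightarrow{p}J$ and $N^{-1}\sum_i\wh\varphi_{\vartheta,i}\wh\varphi_{\vartheta,i}'\xrightarrow{p}\Sigma_\vartheta$.
\end{theorem}

This contains Theorems A2 and 3 of \citet{wx}. Besides $\|u^*v^*\|=o_p(1)$, both of those assume $\|\wh\psi_k(\cdot\,;\wh\beta)-\wh\psi_k(\cdot\,;\beta_0)\|=o_p(1)$, and the latter also assumes $N^{-1}\sum_i|\wh\psi_i-\psi(W_i)|^2=o_p(1)$. Neither condition is imposed here.

\begin{remark}[The auxiliary fold]\normalfont
The separation of $\F_{k'}$ from the training sample is used once, in Proposition \ref{prop:imply}, to pass from $\|u\|=o_p(1)$ to $\|u^*\|=o_p(1)$. Both theorems allow training on all units outside $\F_k$. In that case Assumption \ref{as:first} involves in-sample means of the fitted errors, and it must be checked for the learner at hand.
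\end{remark}

\begin{remark}[Vector mediators]\normalfont
For a mediator of fixed dimension, repeat the second and third rows of the table for each of its components. The proofs are unchanged, so Proposition A1 of \citet{wx} is covered as well.
\end{remark}

\section{Conclusion}\label{sec:conc}
The mediation score is insensitive to errors in the period effects for the same reason that it is insensitive to errors in the confounding functions. Treating the two kinds of error together reduces the analysis of the score to the mean and the norm of one remainder. As in the original theory, the number of periods is fixed and the first-stage rates are hypotheses.

\appendix
\section{The Original Conditions}\label{app:cond}
Theorem 2 of \citet{wx} assumes i.i.d.\ units, model \eqref{eq:model} with fixed lag lengths, and consistency of the potential variables. It assumes \eqref{eq:exog} with the relevant unit and period effects added to each conditioning set, and the conditions on $\wh\Omega$ and $G$ in Assumption \ref{as:first}. (Their identification theorem gives sufficient conditions for the sequential moment restrictions; the limit theorem takes these restrictions as hypotheses.) Their Assumption 5 contains Assumption \ref{as:smooth}, stated on a compact convex neighborhood of $\beta_0$ and with a square-integrable envelope.

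The remaining hypotheses are their Assumptions A1--A3, which we write coordinatewise. In the first and third rows of the table, let $b=\Delta D_p$ and $c=-\Delta h_{0,p}$. In the second, let $b=\Delta M_p$ and $c=-\Delta\tau_{M,p}'\gamma_0-\Delta g_{0,p}$. Then $a^*=b^*+c^*$. At $\beta_0$ and the fitted nuisances, their functions $m$, $\phi$, and $\wh\delta$ have coordinates $b^*(e+v)^*$, $(c+u)^*(e+v)^*$, and $u^*v^*$. The fits exclude $\F_k\cup\F_{k'}$, and the assumptions read as follows.
\begin{enumerate}
\item[A1.] The functions $a,e,ae$ are square integrable, $z$ is integrable, and
\[
\|b^*v^*\|+\|c^*v^*\|+\|u^*e^*\|+\|v^*\|+\|u\|=o_p(1).
\]
\item[A2.] For each fold, one of the following holds: (i) $\|u^*v^*\|+\sqrt N|P(u^*v^*)|=o_p(1)$; (ii) $\sqrt N\,\PP_k|u^*v^*|=o_p(1)$; (iii) $\sqrt N\,\PP_k(u^*v^*)=o_p(1)$.
\item[A3.] $\E(P|a^*z^*|)<\infty$ and $P|u^*z^*|=o_p(1)$.
\end{enumerate}

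\section{Proofs}\label{app:proofs}
We use the standard sample-splitting bound \citep[see][]{dml,kbg}, and include its proof.

\begin{lemma}\label{lem:split}
Let $x$ be a random real function determined by the data outside $\F_k$.
\begin{enumerate}
\item[(a)] If $P|x|=o_p(1)$, then $\PP_k|x|=o_p(1)$.
\item[(b)] If $\|x\|=o_p(1)$ and $Px=o_p(N^{-1/2})$, then $\PP_kx=o_p(N^{-1/2})$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} Let $\E_k$ denote expectation given the partition, the data outside $\F_k$, and any independent randomization of the learners. Then
\[
\E_k\PP_k|x|=P|x|,\qquad \E_k\{n_k(\PP_kx)^2\}\leqslant\|x\|^2+n_k(Px)^2.
\]
If $\xi\geqslant0$ and $\E_k\xi=o_p(1)$, then $\Pr(\xi>\epsilon)\leqslant\E\min(1,\E_k\xi/\epsilon)\to0$ for every $\epsilon>0$. Both claims follow. Q.E.D.

\subsection{Proof of Proposition \ref{prop:imply}}
Iterated expectations give \eqref{eq:exog}, and restricting to a ball gives Assumption \ref{as:smooth}. Four parts of Assumption \ref{as:first} are not already listed in Appendix \ref{app:cond}. By A3, $(a-s)(z-y)$ is integrable for some constants $s$ and $y$; since $a$ and $z$ are integrable, so is $az$. Next, $\|a^*v^*\|\leqslant\|b^*v^*\|+\|c^*v^*\|=o_p(1)$. Lemma \ref{lem:split}(a), applied to fold $k'$, gives $\|u^*\|\leqslant\|u\|+\PP_{k'}|u|=o_p(1)$. Finally, each alternative in A2 gives Assumption \ref{as:first}(iii), the first by Lemma \ref{lem:split}(b) and the other two directly. Q.E.D.

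\subsection{Proof of Theorem \ref{th:main}}
Fix a fold $k$ and a coordinate \eqref{eq:coordinate}.

\paragraph{Step 1: The score.}
By \eqref{eq:exog}, $a$ has mean zero given $\ov X_T$, while $v^*$ is a function of $\ov X_T$. Call $(\ov X_{t-1},\ov D_{t-1},\ov M_{t-1})$ the past, omitting $\ov M_{t-1}$ in the third row of the table. By \eqref{eq:exog} at periods $t$ and $t-1$, $e$ has mean zero given the past, while $a$ and $u^*$ are functions of the past because $p<t$. Hence
\begin{equation}\label{eq:orth}
Pa=Pe=P(ae)=P(av^*)=P(u^*e)=0.
\end{equation}
The last two integrals exist whenever $\|u^*\|+\|v^*\|<\infty$, an event whose probability tends to one. Since $a$ and $e$ are fixed, centered, and square integrable, $\mu_a$ and $\mu_e$ are $O_p(N^{-1/2})$.

At $\beta_0$, multiplying out \eqref{eq:coordinate} gives
\begin{equation}\label{eq:expand}
(a+u)^*(e+v)^*=ae+u^*v^*+R,\qquad R=a^*v^*+u^*e^*-\mu_ae-\mu_ea^*.
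\end{equation}
The function $R$ is determined by the data outside $\F_k$. By \eqref{eq:orth} and Assumption \ref{as:first}(ii),
\begin{align}
PR&=\mu_a\mu_e-\mu_aPv^*-\mu_ePu^*=o_p(N^{-1/2}),\label{eq:mean}\\
\|R\|&\leqslant\|a^*v^*\|+\|u^*e^*\|+|\mu_a|\,\|e\|+|\mu_e|(\|a\|+|\mu_a|)=o_p(1).\label{eq:norm}
\end{align}
Lemma \ref{lem:split}(b) gives $\PP_kR=o_p(N^{-1/2})$, and Assumption \ref{as:first}(iii) covers $u^*v^*$. Averaging over the folds, we obtain
\begin{equation}\label{eq:score}
S_N(\beta_0)=\PP_N\psi+o_p(N^{-1/2}).
\end{equation}

\paragraph{Step 2: The structural parameters.}
The slope of \eqref{eq:coordinate} in $\beta$ is $-(a+u)^*z^{*\prime}$, and
\[
\PP_k\{(a+u)^*z^*\}=\PP_k(az)-(\PP_ka)\mu_z-\mu_a(\PP_kz-\mu_z)+\PP_k(u^*z^*)\xrightarrow{p}P(az).
\]
Here we used the law of large numbers and $Pa=0$ for the first three terms, and Lemma \ref{lem:split}(a) for the last. Thus $\wh G\xrightarrow{p}G$. With probability tending to one, $\wh G'\wh\Omega\wh G$ is invertible and the quadratic criterion has the unique minimizer $\wh\beta=\beta_0-\wh\A S_N(\beta_0)$, where $\wh\A\xrightarrow{p}\A$. The function $\psi$ is square integrable, and it is centered by \eqref{eq:orth}. Therefore \eqref{eq:score} and the central limit theorem give \eqref{eq:beta}.

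\paragraph{Step 3: The causal effects.}
Subtracting \eqref{eq:model} at the realized histories from \eqref{eq:model} at any other histories shows that, at $\beta_0$, the imputations \eqref{eq:impute} equal the potential variables. Hence $P\ell_{\beta_0}=\vartheta_0$, where derivative effects use the interchange in Assumption \ref{as:smooth}. Let
\[
\omega_N=\sup\{|\dot\ell_\beta-\dot\ell_{\beta_0}|:\beta\in B,\ |\beta-\beta_0|\leqslant N^{-1/4}\}.
\]
By continuity, $\omega_N$ is measurable and tends to zero almost everywhere. Since $\omega_N\leqslant2F$, dominated convergence gives $P\omega_N\to0$, and so $\PP_N\omega_N=o_p(1)$ by Markov's inequality. Put $\delta=\wh\beta-\beta_0=O_p(N^{-1/2})$. With probability tending to one, $\wh\beta\in B$ and $|\delta|\leqslant N^{-1/4}$, and then the mean value inequality gives
\[
|\wh\vartheta-\PP_N\ell_{\beta_0}-(\PP_N\dot\ell_{\beta_0})\delta|\leqslant|\delta|\,\PP_N\omega_N=o_p(N^{-1/2}).
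\]
Since $\PP_N\dot\ell_{\beta_0}\xrightarrow{p}J$, substituting \eqref{eq:beta} yields $\wh\vartheta-\vartheta_0=\PP_N\varphi_\vartheta+o_p(N^{-1/2})$. The function $\varphi_\vartheta$ is centered and square integrable, so the central limit theorem gives \eqref{eq:theta}, whatever the rank of $\Sigma_\vartheta$. Q.E.D.

\subsection{Proof of Theorem \ref{th:var}}
Call an array $(x_i)_{i\leqslant N}$ negligible if $N^{-1}\sum_i|x_i|^2=o_p(1)$. Negligibility is preserved by finite sums and by multiplication with $O_p(1)$ factors that are constant within folds. For any array,
\begin{equation}\label{eq:max}
\frac1N\sum_i|x_i|^2|\delta|^2\leqslant N|\delta|^2\cdot\frac{\max_i|x_i|}{N}\cdot\frac1N\sum_i|x_i|,
\end{equation}
and $N|\delta|^2=O_p(1)$. For $x_i=(u^*z^*)(W_i)$, the last two factors are $o_p(1)$ by Lemma \ref{lem:split}(a). For $x_i=H(W_i)$ with $H\geqslant0$ fixed and integrable, the last factor is $O_p(1)$, and the middle one is $o_p(1)$ because $N\Pr\{H(W)>\epsilon N\}\to0$. In both cases $(x_i|\delta|)$ is negligible. Taking $H=(1+|a|)(1+|z|)$ covers $a^*z^*$ too, since $|a^*z^*|\leqslant(1+|\mu_a|)(1+|\mu_z|)H$.

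By \eqref{eq:coordinate} and \eqref{eq:expand}, each coordinate of $\wh\psi_i-\psi(W_i)$ is the value at $W_i$ of
\[
R+u^*v^*-(a^*+u^*)z^{*\prime}\delta.
\]
We have just shown that the last term is negligible. So are the first two, by \eqref{eq:norm}, the hypothesis $\|u^*v^*\|=o_p(1)$, and Lemma \ref{lem:split}(a) applied to their squares. As $\wh\A\xrightarrow{p}\A$ and $\PP_N|\psi|^2=O_p(1)$, the array $\wh\varphi_{\beta,i}-\varphi_\beta(W_i)$ is negligible.

Under Assumption \ref{as:smooth}, with probability tending to one,
\[
|\ell_{\wh\beta}-\ell_{\beta_0}|\leqslant F|\delta|,\qquad |\wh J-\PP_N\dot\ell_{\beta_0}|\leqslant\PP_N\omega_N.
\]
The first difference is negligible by \eqref{eq:max} with $H=F$, and the second bound gives $\wh J\xrightarrow{p}J$. Also, $\wh\vartheta\xrightarrow{p}\vartheta_0$ and $S_N(\wh\beta)=S_N(\beta_0)+\wh G\delta=o_p(1)$. Hence $\wh\varphi_{\vartheta,i}-\varphi_\vartheta(W_i)$ is negligible as well.

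For either influence function, the Cauchy--Schwarz inequality now gives $N^{-1}\sum_i\wh\varphi_i\wh\varphi_i'=\PP_N(\varphi\varphi')+o_p(1)$, and the law of large numbers completes the proof. Q.E.D.

\end{document}
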